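# THE PRICE OF SEARCHING OVER HIGHWAYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Highway Operator maximizes expected multi-step returns over behavioral policies and lookahead depths, and its fixed point is the optimal value function. Its model-free versions maximize sample averages instead, and therefore overestimate. We determine the cost of each added policy and each added depth. With $M$ policies, $K$ trials per policy and Bellman noise of variance at most $\sigma^2$, the worst-case bias of the fixed point is

$$\frac{\sigma}{2(1-\gamma)}\sqrt{\frac MK}\,\bigl(\sqrt L+O(1)\bigr),$$

uniformly in all parameters. The explicit quantity $L$ measures how many scales the depths occupy. It is at most 1 for a single lookahead of any length, and about $\ln\frac1{1-\gamma}$ for all depths together. A softmax at fixed temperature does not remove this growth. We then replace the average over trials by a shifted geometric mean. With two or more trials, the resulting bias bound does not depend on the depths, and it is optimal among all averaging rules up to a factor $24/\gamma$. The number of trials needed for a given accuracy falls from order $ML$ to order $\ln(4M)$.

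## 1 INTRODUCTION

Highway Reinforcement Learning ([HRL]; see also Wang et al., 2024) moves credit across many time steps without importance sampling. It follows several behavioral policies to several depths and keeps the best expected return. With exact expectations, a larger search never changes the fixed point. With sampled returns, the search also selects good luck. [HRL] notes this trade-off but does not quantify it.

We ask *which sets of lookahead depths are expensive to search, and how many trials pay for them*. One might expect the answer to depend on the number of depths, or on the largest depth $N$. Doob's inequality at the optimal value function (VF), followed by the contraction property, gives a bias bound proportional to $\sqrt{\min\{N,1/(1-\gamma)\}}$.

Neither quantity is the right one. An overestimated VF makes long lookaheads less attractive, because each further step replaces an inflated estimate by a real reward. The bias is the level at which this effect balances selection. Our results are: 1) We locate this balance, with the sharp leading constant, for every number of policies, number of trials and set of depths; 2) We show that the growth with depth survives the softmax of [HRL], occurs even with a single action, and can cost the greedy policy a further horizon factor; 3) We give a new operator whose bias is bounded independently of the depths and has optimal order.

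## 2 PRELIMINARIES

We consider Markov Decision Processes (MDPs) with countably many states, finitely many actions, bounded rewards and discount $\gamma\in(0,1)$. A reward may be correlated with the next state. Let $H=1/(1-\gamma)$. We write $Q^*,V^*$ for the optimal VFs, $\mathcal B$ for the Bellman Optimality Operator and $\|\cdot\|$ for the supremum norm.

The *Bellman noise*

$$\xi_t\triangleq r_t+\gamma V^*(s_{t+1})-Q^*(s_t,a_t)$$

has mean zero given $(s_t,a_t)$. An MDP has *noise level* $\sigma>0$ if $\mathbb E[\xi_t^2\mid s_t,a_t]\le\sigma^2$ for every state-action pair.

Fix behavioral policies $\pi_1,\dots,\pi_M$, not necessarily distinct. Fix a finite or infinite set $\mathcal N$ of depths that contains $0$ and at least one positive integer. From a pair $(s_0,a_0)$, run $K$ trials of each policy, all independent. Trial $k$ of policy $m$ gives the returns

$$G_n^{m,k}(Q)\triangleq\sum_{t=0}^n\gamma^tr_t^{m,k}+\gamma^{n+1}\max_aQ(s_{n+1}^{m,k},a).$$

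Let $\bar G_n^m$ be their average over $k$. The Highway Operator is $\mathcal GQ=\max_m\max_{n\in\mathcal N}\mathbb E\,\bar G_n^m(Q)$. Maxima over infinite sets denote suprema.

## 3 THE BIAS OF SAMPLED HIGHWAYS

Highway Q-Learning ([HRL], eq. 8) takes the maximum of the averages themselves. With fresh trials, its expected update is the *Sampled Highway Operator*

$$\widehat{\mathcal G}Q(s_0,a_0)\triangleq\mathbb E\Bigl[\max_m\max_{n\in\mathcal N}\bar G_n^m(Q)\Bigr].\tag{1}$$

This is a monotone $\gamma$-contraction with $\widehat{\mathcal G}\ge\mathcal B$, so its fixed point satisfies $\widehat Q\ge Q^*$. The target in eq. (1) is convex in $Q$. If all entries are repeatedly overwritten with fresh targets, Jensen's inequality therefore gives $\liminf_i\mathbb EQ_i\ge\widehat Q$.

We define $\mathrm{Bias}$ as the supremum of $\|\widehat Q-Q^*\|$ over all MDPs of noise level $\sigma$ and all choices of the $M$ policies. For $t\ge1$, let $\bar t$ be the smallest depth in $\mathcal N$ that is at least $t$. Put

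$$u(n)\triangleq\sum_{t=1}^n\gamma^t,\qquad L\triangleq\sum_{1\le t\le\sup\mathcal N}\frac{\gamma^{2t}}{u(\bar t)},\qquad\omega\triangleq\sigma\sqrt{M/K}.\tag{2}$$

The discounted length $u(n)$ is within a factor 2 of $\gamma\min\{n,H\}$.

**Theorem 1** *(Bias of the Sampled Highway Operator) For all $\gamma,\sigma,M,K$ and $\mathcal N$:*

*1) The worst-case bias satisfies*

$$\frac{\omega H}2\cdot\frac L{\sqrt{L+6}}\;\le\;\mathrm{Bias}\;\le\;\frac{\omega H}2\bigl(\sqrt L+2\bigr).\tag{3}$$

*The lower bound uses only finite MDPs with two actions, deterministic transitions and optimal behavioral policies.*

*2) Let $D$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain some $u(n)$ with $n\in\mathcal N$. Then $\gamma D/12\le L\le2\gamma D$.*

*3) If $\mathcal N=\{0,1,\dots,N\}$ with $N\le\infty$, then $|L-\ln(1+u(N))|\le1$.*

Appendix A contains the proofs. Both sides of eq. (3) equal $\frac{\omega H}2(\sqrt L+O(1))$, with an absolute constant in the error term.

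By Point 2, a depth set is charged for the scales it occupies. The set $\{0,N\}$ has $L\le1$ for every $N$. Adding all depths between $N$ and $2N$ raises $L$ by at most $\ln2$. In contrast, the much smaller set $\{0,1,2,4,\dots,N\}$ has $L\to1+\frac12\log_2N$ as $\gamma\to1$. Thinning a long range of depths to the powers of two thus saves only about 15% of the bias.

| Operator | Depths | Worst-case bias divided by $\sigma H$ |
|---|---|---|
| Highway, exact expectations | any | $0$ |
| Sampled Highway | $\{0,N\}$ | $\Theta(\sqrt{M/K})$ |
| Sampled Highway | any | $\Theta(\sqrt{MD/K})$ |
| Sampled Highway | all | $\frac12\sqrt{M/K}\,(\sqrt{\ln H}+O(1))$ |
| Corroborated Highway (Section 4.2), $K\ge2$ | any set containing 1 | $\Theta\bigl(\sqrt{(4M)^{1/K}-1}\bigr)$ |

Table 1: Bias of the operators for $\gamma\ge1/2$.

## 4 ALGORITHMS

We examine two ways of reducing the bias: softening the maximum, and changing the average over trials.

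### 4.1 Softening the Maximum

To limit overestimation, Highway DQN ([HRL], eq. 11) uses the target

$$\operatorname*{smax}_m{}^{\alpha}\ \operatorname*{smax}_{n\in\mathcal N}{}^{\alpha}\ \max\{\bar G_0^m,\bar G_n^m\}.\tag{4}$$

Here $\operatorname{smax}^\alpha f$ averages the values of $f$ with weights proportional to $e^{\alpha f}$.

**Theorem 2** *(Bias under Softmax) Let $\mathcal N$ be finite. There are a finite MDP of noise level $\sigma$ and behavioral policies such that, for every $\alpha>0$, every fixed point $Q$ of the expectation of eq. (4) satisfies*

$$\|Q-Q^*\|\ge H\left(\frac{\omega L}{2\sqrt{L+6}}-\frac{2\ln(M|\mathcal N|)}{\alpha(L+6)}\right).$$

For $\mathcal N=\{0,\dots,N\}$ with $N\le H$, Theorem 1 gives $L+6\ge\ln(N+1)$. The subtracted term is then at most $(2+\frac13\ln M)/\alpha$. For fixed $\alpha,\sigma,M,K$, the leading term $\frac{\omega H}2\sqrt{\ln N}$ therefore remains.

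### 4.2 Changing the Average

One very lucky trial can make an arithmetic mean arbitrarily large. We instead require the other trials to support it. For $x\in\mathbb R^K$ and a tolerance $T>0$, let $A_T(x)$ be the unique solution $a<T+\min_kx_k$ of

$$\prod_{k=1}^K\Bigl(1+\frac{x_k-a}T\Bigr)=1.\tag{5}$$

On this range the product decreases strictly from $\infty$ to $0$, so bisection finds the root. Set $A_0(x)=\min_kx_k$. The *Corroborated Highway Operator* is

$$\mathcal C_TQ\triangleq\mathbb E\max\Bigl\{\frac1M\sum_m\bar G_0^m,\ \ \max_m\max_{n\in\mathcal N\setminus\{0\}}A_T\bigl(G_n^{m,1},\dots,G_n^{m,K}\bigr)\Bigr\}.\tag{6}$$

The expression inside the expectation replaces the target of Highway Q-Learning. It uses the same data and needs no importance ratios.

**Theorem 3** *(Properties of the Corroborated Highway Operator) Let $K\ge2$ and $\eta=\sqrt{(4M)^{1/K}-1}$.*

*1) $\mathcal C_T$ is a monotone $\gamma$-contraction with $\mathcal C_T\ge\mathcal B$. It equals $\mathcal G$ when rewards, transitions and policies are deterministic. If $T>0$ and each return $G_n^{m,k}(Q)$ is supported on an interval of length $R$, then $\mathcal C_TQ\ge\mathcal GQ-R^2/(4T)$.*

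*2) If $0\le T\le\sigma/(\sqrt2\eta)$, then for every $\mathcal N$, every MDP of noise level $\sigma$ and all policies, the fixed point $Q_T$ satisfies*

$$Q^*\le Q_T\le Q^*+4\sigma\eta H.$$

*3) Let $1\in\mathcal N$. There are a two-state MDP of noise level $\sigma$ and policies with the following property. For any target that is never below the target of $\mathcal C_0$, every fixed point $Q$ of its expectation has*

$$\|Q-Q^*\|\ge\gamma\sigma\eta H/6.$$

Point 3 covers every replacement for $A_T$ that is at least the worst trial, including medians, trimmed means and expectiles. The choice $T=0$ needs no knowledge of $\sigma$, but it is conservative when returns are noisy. The largest permitted $T$ grows like $\sqrt K$, so the loss of credit in Point 1 vanishes as $K$ grows.

Suppose we want bias at most $\varepsilon\sigma H$, with $\varepsilon\le1$. By Theorem 1, arithmetic averaging requires

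$$K\ge\frac{ML^2}{4(L+6)\varepsilon^2}.$$

For eq. (6), $K\ge32\ln(4M)/\varepsilon^2$ suffices, because $e^x-1\le2x$ on $[0,1]$.

## 5 THEORETICAL ANALYSIS

First, we ask whether the bias affects decisions. We take $K=1$, as in the model-free experiments of [HRL].

**Theorem 4** *(Loss of the Greedy Policy) Let $K=1$ and $\gamma\ge0.9$, and let $\mathcal N$ be finite with $1\in\mathcal N$. Let $\hat\pi$ be greedy for $\widehat Q$. The supremum of $\|V^*-V^{\hat\pi}\|$, over MDPs of noise level $\sigma$ and behavioral policies, lies between*

$$\frac{\omega H^2}{16}\cdot\frac L{\sqrt{L+6}}\qquad\text{and}\qquad\frac{\omega H^2}2\bigl(\sqrt L+2\bigr).$$

In the lower bound, the agent pays forever to wait in front of a lottery. The target for waiting credits it with the lottery's outcome whenever that outcome is favorable.

Next, we ask whether the growth with depth comes from maximizing over actions or from off-policy data. It needs neither.

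**Theorem 5** *(On-Policy Prediction) Let $M=K=1$ and let $\mathcal N$ contain all depths. As $\gamma\to1$, the worst-case bias over finite MDPs of noise level $\sigma$ with a single action is $(\frac12+o(1))\,\sigma H\sqrt{\ln H}$.*

Finally, we identify the source of the growth. The instances behind Theorem 1 have rare large rewards. These are bounded, and for finite $\mathcal N$ and small enough $\sigma$ they fit in $[0,1]$ after a shift. If the noise is instead conditionally $\sigma$-sub-Gaussian, a standard argument gives $\|\widehat Q-Q^*\|\le\sigma H\sqrt{2\ln(eM)/K}$ (Appendix A.1). For $K\ge\ln(4M)$, Theorem 3 attains this order from a variance bound alone.

## 6 RELATED WORK

Comparing returns of different lengths along a trajectory goes back at least to Wright et al. (2013) and He et al. (2017). [HRL] and Wang et al. (2024) prove that the Highway Operator is unbiased with exact expectations. For sampled returns, Hu et al. (2021) place the limit of a related method between $Q^*$ and the best return of any possible trajectory. Abraham et al. (2026) bound the false multi-step hinge penalties at $Q^*$, uniformly in the depth. Ghanem & Ghogho (2026) bound the fixed-point error of an expectile operator with one depth. The last two works use the telescoping identity from which our Lemma 1 starts. None of these results determines the bias as a function of $M$, $K$ and $\mathcal N$.

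For a random walk with independent, identically distributed increments of mean $-g$ and variance $\sigma^2$, Kingman (1962) bounds the expected maximum by $\sigma^2/(2g)$. For martingales, the corresponding tail bounds of Dubins & Savage (1965) and Hajek (2009) are not integrable. Hajek shows that such tails arise from rare big jumps, and our lower bounds use the same idea. We add the sharp expectation bound for an arbitrary set of observation times, and MDPs whose fixed points attain it.

Eq. (5) is related to Catoni's (2012) estimator and to the betting products of Waudby-Smith & Ramdas (2024). Splitting time into geometric blocks is standard for uniform confidence bounds (Howard et al., 2021). Maxmin Q-learning (Lan et al., 2020) also uses a minimum against overestimation, taken over value estimates instead of trials. The upper bound in Theorem 4 uses the usual greedy-policy argument (Singh & Yee, 1994).

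## 7 CONCLUSIONS

In the worst case, sampled Highway backups need a number of trials per policy proportional to the number of policies times the number of depth scales. A different average removes the second factor and makes the first logarithmic. These results concern tabular fixed points with independent trials. They do not cover reuse of a finite replay buffer or function approximation, and we have not tested the new target experimentally.

## A THEOREM PROOFS

### A.1 A COMPARISON PRINCIPLE

Call a function $F$ of the array of returns *regular* if it is nondecreasing in the array and $F(x+c)=F(x)+c$ for constants $c$. Such an $F$ is nonexpansive in the supremum norm. Hence $\mathcal FQ=\mathbb EF(G(Q))$ is a monotone $\gamma$-contraction. By iteration, its fixed point lies below any $Q$ with $\mathcal FQ\le Q$ and above any $Q$ with $\mathcal FQ\ge Q$. The target in eq. (1) is regular.

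Write $h(n)=1+u(n)$ and $S_n^{m,k}=\sum_{t=0}^n\gamma^t\xi_t^{m,k}$. Bars on $S$ and $\xi$ denote averages over $k$.

**Lemma 1** *Let $F$ be regular. If $\mathbb EF\bigl((S_n^{m,k}-gh(n))_{m,k,n}\bigr)\le0$ for every starting pair, then the fixed point of $\mathcal F$ is at most $Q^*+gH$.*

*Proof:* We have $\gamma^{n+1}H=H-h(n)$. Along each trial, telescoping gives

$$G_n(Q^*+gH)=Q^*(s_0,a_0)+gH+S_n-gh(n)-\sum_{t=1}^n\gamma^t\bigl(V^*(s_t)-Q^*(s_t,a_t)\bigr).$$

The last sum is nonnegative. Thus $\mathcal F(Q^*+gH)\le Q^*+gH$. $\square$

For the sub-Gaussian claim in Section 5, let $g_0=\sigma\sqrt{\ln(eM)/(2K)}$ and $\lambda=2Kg_0/\sigma^2$. Then $\exp\{\lambda(\bar S_n^m-g_0h(n))\}$ is a supermartingale with mean at most 1. Ville's inequality and a union bound give

$$\mathbb E\max_{m,n}\bigl(\bar S_n^m-g_0h(n)\bigr)\le\int_0^\infty\min\{1,Me^{-\lambda y}\}\,dy=g_0.$$

Since $h\ge1$, Lemma 1 applies with $g=2g_0$.

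### A.2 PROOF OF PROPERTIES OF $L$

Enumerate $\mathcal N$ as $0=n_0<n_1<\cdots$. Put $u_i=u(n_i)$ and, for $i\ge1$,

$$d_i=u_i-u_{i-1},\qquad w_i=\sum_{n_{i-1}<t\le n_i}\gamma^{2t}.$$

Then $L=\sum_{i\ge1}w_i/u_i$. Let $\Lambda=\sum_{i\ge1}d_i/u_i$. Since $\gamma-\gamma^t=(1-\gamma)u(t-1)$,

$$0\le\gamma\Lambda-L=\sum_t\gamma^t(1-\gamma)\frac{u(t-1)}{u(\bar t)}\le\gamma.$$

Also $L\ge w_1/u_1=\gamma(1+\gamma^{n_1})/(1+\gamma)\ge\gamma/2$. Therefore

$$L\le\gamma\Lambda\le L+\gamma\le3L.\tag{7}$$

*Proof of Theorem 1, Point 2:* Among the indices with $u_i\in[2^j,2^{j+1})$, the first contributes at most 1 to $\Lambda$. The others contribute at most $2^{-j}\sum d_i\le1$ in total. So $\Lambda\le2D$.

Now choose one index from every other occupied interval, obtaining $i_1<\dots<i_{\lceil D/2\rceil}$, and set $i_0=0$. Then $u_{i_r}\ge2u_{i_{r-1}}$. The indices in $(i_{r-1},i_r]$ contribute at least $1-u_{i_{r-1}}/u_{i_r}\ge1/2$. So $\Lambda\ge D/4$, and eq. (7) gives the claim. $\square$

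*Proof of Theorem 1, Point 3:* Here $\gamma\Lambda=\sum_{t=1}^N\gamma^t/h(t-1)$. Term $t$ is at least $\ln(h(t)/h(t-1))$. For $t\ge2$ it is at most $\gamma^{t-1}/h(t-1)\le\ln(h(t-1)/h(t-2))$. Hence $\ln h(N)\le\gamma\Lambda\le1+\ln h(N)$, and eq. (7) applies. $\square$

### A.3 PROOF OF THE UPPER BOUND IN THEOREM 1

**Lemma 2** *Let $\zeta_1,\zeta_2,\dots$ be martingale differences with conditional variances at most $v$, and let $X_n=\sum_{t=1}^n\gamma^t\zeta_t$. For $g>0$,*

$$\mathbb E\max_{n\in\mathcal N}\bigl(X_n-gu(n)\bigr)\le\frac{vL}{4g}\Bigl(1+\frac{3v}{g^2}\Bigr).$$

*Proof:* Let $Z_i=\max_{j\le i}(X_{n_j}-gu_j)$, so that $Z_0=0$. Put

$$\Delta_i=X_{n_i}-X_{n_{i-1}},\qquad Y_i=Z_{i-1}+gu_i-X_{n_{i-1}}.$$

The variable $Y_i$ is known at time $n_{i-1}$, and $Y_i\ge\max\{gd_i,\ gu_i-X_{n_{i-1}}\}$. We have $Z_i-Z_{i-1}=(\Delta_i-Y_i)^+\le\Delta_i^2/(4Y_i)$. Conditioning gives

$$\mathbb E[Z_i-Z_{i-1}]\le\frac{vw_i}4\,\mathbb E[1/Y_i].$$

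For $0<d\le c$ and real $x$,

$$\frac1{\max\{d,c-x\}}\le\frac1c+\frac x{c^2}+\frac{x^2}{c^2d}.$$

For $x\le c-d$, this follows from the identity $\frac1{c-x}=\frac1c+\frac x{c^2}+\frac{x^2}{c^2(c-x)}$. For $x\ge c-d\ge0$, the left side is constant and the right side increases.

Apply this with $c=gu_i$, $d=gd_i$ and $x=X_{n_{i-1}}$, which has mean zero and second moment at most $v\gamma u_i$. Using $w_i\le d_i^2$,

$$\mathbb E[Z_i-Z_{i-1}]\le\frac v{4g}\cdot\frac{w_i}{u_i}+\frac{v^2}{4g^3}\cdot\frac{\gamma d_i}{u_i}.$$

Sum over $i$, using monotone convergence and eq. (7). $\square$

*Proof of the upper bound in eq. (3):* The averages $\bar\xi_t^m$ are martingale differences with conditional variances at most $\sigma^2/K\le\omega^2$. With $X_n^m=\sum_{t=1}^n\gamma^t\bar\xi_t^m$,

$$\max_{m,n}\bigl(\bar S_n^m-gh(n)\bigr)\le\max_m\bar\xi_0^m-g+\sum_m\max_{n\in\mathcal N}\bigl(X_n^m-gu(n)\bigr),$$

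because each summand is nonnegative. Also $\mathbb E\max_m\bar\xi_0^m\le(\sum_m\mathbb E(\bar\xi_0^m)^2)^{1/2}\le\omega$.

Set $g=\omega x/2$. By Lemma 2, the expectation of the right side is at most

$$\omega-g+\frac{\omega^2L}{4g}\Bigl(1+\frac{3\omega^2}{g^2}\Bigr)=\frac\omega{2x}\Bigl(2x-x^2+L+\frac{12L}{x^2}\Bigr).$$

For $x=\sqrt L+2$ we have $2x-x^2+L=-2\sqrt L$ and $x^2\ge8\sqrt L$. The expression is therefore negative, and Lemma 1 applies. $\square$

### A.4 PROOF OF THE LOWER BOUND IN THEOREM 1 AND OF THEOREM 2

Assume first that $N=\max\mathcal N$ is finite. For $1\le t\le N$, set

$$\epsilon=\frac1{L+6},\qquad\theta=\frac\omega{\sqrt\epsilon},\qquad J_t=K\theta\gamma^{-t}u(\bar t),\qquad p_t=\frac{\sigma^2}{J_t^2}.$$

Then $MKp_t=\epsilon\gamma^{2t}/u(\bar t)^2$. Since $u(\bar t)\ge t\gamma^t$,

$$\sum_tMKp_t\le2\epsilon<1,\qquad\sum_tMKp_t\,u(\bar t)=\epsilon L,\qquad J_tp_t\le\epsilon\theta.\tag{8}$$

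**The chain.** The states are $1,\dots,N+1$. The action *restart* pays 0 and leads to state 1. At a state $t\le N$, the action *continue* leads to $t+1$ and pays $J_t(B-p_t)$, where $B$ is a fresh Bernoulli($p_t$) variable. We call $B=1$ a *jackpot*. At $N+1$, *continue* pays 0 and stays there. All behavioral policies always continue.

Every reward has mean zero and variance at most $\sigma^2$. Thus $Q^*=0$, all policies are optimal, and the noise level is $\sigma$.

Start all trials with *restart*, so that they are in state $t$ at time $t\le N+1$. Define

$$W_g=\max_m\max_{n\in\mathcal N}\bigl(X_n^m-gu(n)\bigr)\ge0,$$

with $X_n^m$ as in A.3. This is nonincreasing in $g$. For $g\ge0$ it vanishes unless a jackpot occurs.

**The gain from selection.** Let

$$g_*=\frac{\epsilon L\theta}2=\frac{(1-6\epsilon)\theta}2=\frac{\omega L}{2\sqrt{L+6}}.$$

Consider the event that the only jackpot among all trials occurs at time $t$ in trial $(m,k)$. By eq. (8), its probability is at least $(1-2\epsilon)p_t$, and on it $X_{\bar t}^m\ge(1-\epsilon)\theta u(\bar t)$. These events are disjoint, so

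$$\mathbb EW_{g_*}\ge(1-2\epsilon)\,\epsilon L\,\bigl((1-\epsilon)\theta-g_*\bigr)\ge\epsilon L\bigl((1-3\epsilon)\theta-g_*\bigr)=g_*.\tag{9}$$

**The fixed point.** We treat both targets together. Put $c=0$ for eq. (1) and $c=\ln(M|\mathcal N|)/\alpha$ for eq. (4). A softmax equals $\alpha^{-1}\ln\sum e^{\alpha f}$ minus $\alpha^{-1}$ times the entropy of its weights. It is also at least $\min f$. Each target is therefore at least

$$\max\Bigl\{\min_m\bar G_0^m,\ \max_{m,n}\bar G_n^m-c\Bigr\}.$$

Let $Q$ be a fixed point. The value $b=Q(s,\textit{restart})$ is the same at every state, so $\max_aQ(s,a)\ge b$ everywhere. With $g=(1-\gamma)b$, trials that begin with *restart* satisfy

$$\bar G_n^m\ge X_n^m+\gamma^{n+1}b=\gamma b+X_n^m-gu(n).$$

The fixed-point equation gives $g\ge\mathbb E(W_g-c)^+\ge0$. A jackpot occurs with probability at most $2\epsilon$, so $g\ge\mathbb EW_g-2\epsilon c$. If $g<g_*$, then $\mathbb EW_g\ge g_*$ by eq. (9). In either case $b\ge H(g_*-2\epsilon c)$, which proves both claims.

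For infinite $\mathcal N$, apply the result to $\mathcal N\cap[0,N]$ and let $N\to\infty$. Adding depths can only raise $\widehat Q$. $\square$

### A.5 PROOF OF PROPERTIES OF THE CORROBORATED HIGHWAY OPERATOR

*Proof of Theorem 3:* 1) By eq. (5), $A_T$ is nondecreasing, commutes with adding constants, and lies between $\min x$ and $\max x$. So the target is regular, and the first two sentences follow.

For the third, let $z_k=1+(x_k-A_T(x))/T>0$, with minimum $z_-$, maximum $z_+$ and average $\bar z$. The product of the $z_k$ is 1, so the average of $1/z_k$ is at least 1. Averaging the inequality $z_k+z_-z_+/z_k\le z_-+z_+$ gives

$$\bar z-1\le(z_+-1)(1-z_-)\le(z_+-z_-)^2/4.$$

Thus $A_T(x)\ge\bar x-R^2/(4T)$ when the entries of $x$ differ by at most $R$. Finally, an expected maximum is at least the maximum of the expectations.

2) The inequality $Q_T\ge Q^*$ follows from $\mathcal C_T\ge\mathcal B$. For the upper bound, rescale so that $\sigma=1$, and put

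$$\rho=1+\eta^2=(4M)^{1/K},\qquad g_0=\sqrt2\eta,\qquad d=2/g_0\ge2T.$$

For $j\ge0$, let $I_j=\{n:2^j\le h(n)<2^{j+1}\}$. Fix a policy $m$ and a level $a\ge2^jg_0$. We claim that

$$A_T(x)\ge a\quad\Longrightarrow\quad\prod_k(x_k+d)^2\ge(a+d)^{2K}.\tag{10}$$

This is immediate for $T=0$. For $T>0$, the numbers $y_k=(x_k-a)/T$ exceed $-1$ and satisfy $\prod_k(1+y_k)\ge1$. With $\beta=2T/(a+d)\le1$,

$$\Bigl(\frac{x_k+d}{a+d}\Bigr)^2=\Bigl(1+\frac{\beta y_k}2\Bigr)^2\ge1+\beta y_k\ge(1+y_k)^\beta.$$

Multiplying over $k$ proves eq. (10).

The trials are independent, so $\prod_k(S_n^{m,k}+d)^2$ is a nonnegative submartingale. For $n\in I_j$, its mean is at most $(d^2+2^{j+1})^K\le(d(a+d))^K$. Doob's maximal inequality and eq. (10) give

$$\mathbb P\Bigl(\max_{n\in I_j}A_T(S_n^{m,\cdot})>a\Bigr)\le(1+a/d)^{-K}.$$

Integrating over $a\ge2^jg_0$ and using $g_0/d=\eta^2$,

$$\mathbb E\max_{n\in I_j}\bigl(A_T(S_n^{m,\cdot})-2^jg_0\bigr)^+\le e_j\triangleq\frac d{K-1}\,(1+2^j\eta^2)^{1-K}.$$

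Let $\kappa=(K-1)(1-1/\rho)$. Concavity gives $1-4^{-y}\ge y$ on $[0,\frac12]$, so $\kappa\ge(K-1)/K\ge\frac12$. Therefore

$$e_0=\frac{g_0}{4M\kappa}\le\frac{g_0}{2M},\qquad\frac{e_j}{e_{j+1}}\ge\Bigl(1+\frac{\eta^2}\rho\Bigr)^{K-1}\ge1+\kappa\ge\frac32.$$

It follows that $M\sum_je_j\le3g_0/2$.

Let $\zeta$ be the average of all $MK$ first-step noises. Since $\eta^2\ge1/K$,

$$\mathbb E(\zeta-g_0)^+\le\frac{\mathbb E\zeta^2}{4g_0}\le\frac{g_0}8.$$

For $g\ge g_0$, the target evaluated on the array in Lemma 1 is at most

$$-(g-g_0)+(\zeta-g_0)^++\sum_m\sum_{j:\,I_j\ne\emptyset}\max_{n\in I_j}\bigl(A_T(S_n^{m,\cdot})-2^jg_0\bigr)^+.$$

Its expectation is at most $\frac{21}8g_0-g$, which is negative for $g=4\eta$. Lemma 1 applies.

3) Use the chain of A.4 with two states, and change the reward for continuing at state 1. It is now $\sigma\eta$ with probability $1/\rho$ and $-\sigma/\eta$ otherwise. This has mean zero and variance $\sigma^2$. Some policy receives $\sigma\eta$ in all its trials with probability

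$$1-\Bigl(1-\frac1{4M}\Bigr)^M\ge1-e^{-1/4}>\frac15.$$

Let $g=(1-\gamma)Q_0(s,\textit{restart})$, where $Q_0$ is the fixed point of $\mathcal C_0$. Using depths 0 and 1 as in A.4 gives $g\ge\frac\gamma5(\sigma\eta-g)^+$. Hence $g\ge\gamma\sigma\eta/6$. A fixed point $Q$ for any larger target satisfies $Q\ge\mathcal C_0Q$, and so $Q\ge Q_0$. $\square$

### A.6 PROOF OF THE LOSS OF THE GREEDY POLICY

*Proof of Theorem 4:* Since $\widehat Q\ge Q^*$, we have $Q^*(s,\hat\pi(s))\ge V^*(s)-\|\widehat Q-Q^*\|$. Summing these gaps along $\hat\pi$ gives $\|V^*-V^{\hat\pi}\|\le H\|\widehat Q-Q^*\|$. Theorem 1 yields the upper bound.

For the lower bound, take the chain of A.4, where $b=\widehat Q(s,\textit{restart})\ge g_*H$. Add an absorbing state $z$ with reward 0, and a state $x$ with two actions:

- *wait* pays $-b/8$ and stays at $x$;
- *continue* pays 0 and leads to state 1 with probability $p$, and otherwise to $z$, where $(1-p)^M=1/2$.

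The policies still always continue. We still have $V^*=0$, so no Bellman noise is added. The values of $\widehat Q$ on the chain are unchanged, and its values at $z$ are zero.

Let $q=\widehat Q(x,\textit{continue})$. With probability $1/2$ no trial enters the chain, and the target is zero. Otherwise, condition on the set of trials that enter. Their one-step returns are nonnegative, so the target is the maximum over these trials alone. They have the law of trials started with *restart*, so the conditional mean is at most $b$. Thus $q\le b/2$.

For $(x,\textit{wait})$, use depth 1 if some trial enters the chain on its second step, and depth 0 otherwise. This gives

$$\widehat Q(x,\textit{wait})-q\ge-\frac b8+\frac{\gamma^2b}2+\frac{\gamma q}2-q\ge-\frac b8+\frac b4(2\gamma^2+\gamma-2)>0$$

for $\gamma\ge0.9$. The greedy policy waits forever and loses $bH/8\ge g_*H^2/8$. $\square$

### A.7 PROOF FOR ON-POLICY PREDICTION

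*Proof of Theorem 5:* Theorem 1 gives the upper bound. For the lower bound, take $H$ large and put

$$\lambda=\ln H,\quad g_0=\frac{\sigma\sqrt\lambda}2,\quad\delta=\lambda^{-1/2},\quad w_0=\lceil\lambda^2\rceil,\quad w=\lceil\lambda^3\rceil,\quad N=\lfloor H/\lambda\rfloor.$$

Let $J_t=2g_0t$ and $p_t=\sigma^2/J_t^2=1/(\lambda t^2)$. The states are $0,\dots,N$.

- A state $t<w$ pays 0 and leads to $t+1$.
- State $w$ pays 0. It leads to 0 with probability $\delta$, and otherwise to $w+1$.
- A state $t>w$ draws $B\sim$ Bernoulli($p_t$) and pays $J_t(B-p_t)$. It leads to 0 if $B=1$ or $t=N$, and otherwise to $t+1$.

Again $V^*=0$ and the noise level is $\sigma$. Write $\widehat V$ for the fixed point, $b=\widehat V(0)\ge0$ and $g=(1-\gamma)b$. We must show $g\ge(1-o(1))g_0$, so we may assume $g\le g_0$.

**Each of the first $w$ states offers another try.** Start at state 0, let $\nu$ be the first return time, and define

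$$Y=\sum_{t<\nu}\gamma^tr_t+\gamma^\nu b-b=\sum_{t<\nu}\gamma^t(r_t-g).$$

For $0\le j\le w$, put $y_j=\gamma^{w-j}\widehat V(w-j)-b$, so that $y_w=0$. The maximum over depths includes stopping after one step and stopping at the first return to 0. Hence

$$y_0\ge\mathbb EY\ge-b,\qquad y_{j+1}\ge\mathbb E\max\{y_j,Y\}=y_j+\mathbb E(Y-y_j)^+.\tag{11}$$

In particular, the sequence $y_j$ is nondecreasing and nonpositive.

With probability at least $\delta$ we have $Y\ge-g(w+1)$. By eq. (11), the deficit $(-g(w+1)-y_j)^+$ is multiplied by at most $1-\delta$ at each step. It starts at no more than $b\le g_0H$, so after $w_0$ steps it is at most $g_0$. Each later step increases $y_j$ by at least $\mathbb EY^+$. Therefore

$$0=y_w\ge-g(w+1)-g_0+(w-w_0)\,\mathbb EY^+.\tag{12}$$

**The gain per try.** The following estimates are uniform in $w<t\le N$. Since $\delta+\sum_tp_t=o(1)$, the excursion ends with $B=1$ at state $t$ with probability $(1-o(1))p_t$. Also $\sum_tJ_tp_t\le2g_0$ and $\gamma^t\ge1-1/\lambda$. On that event,

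$$Y\ge2g_0t\gamma^t-2g_0-g_0(t+1)=(1-o(1))\,g_0t.$$

Consequently

$$\mathbb EY^+\ge(1-o(1))\frac{g_0}\lambda\sum_{w<t\le N}\frac1t=(1-o(1))\,g_0.$$

Since $w_0=o(w)$, eq. (12) gives $g\ge(1-o(1))g_0$. $\square$
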